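\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title{Maximal Correlation, Common Information and Private Retrieval of Dependent Messages over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private retrieval of one out of $\mu$ dependent messages from $N$ replicated, non-colluding servers is studied for large message alphabets. For messages of equal entropy the rate $1-1/N$ is always achievable, and the question is which dependencies allow more. A converse based on maximal correlation is proved, with two consequences. First, let the message symbols be uniform on $m$ bits, with pairwise maximal correlation at most $\rho_0$. As $\mu\to\infty$ with $m$ fixed, the download per symbol is at least $m+\min\{m,N\log(1/\rho_0)\}/(N-1)-12\sqrt m$, and this is best possible to within $O(\sqrt m)$. Second, let the symbols be $\Phi(x,z_\theta)$, where $\Phi$ is any fixed non-constant polynomial map with integer coefficients, $x\in\F_p^a$ is shared, and $x,z_1,\dots,z_\mu$ are independent and uniform. Let $r$ be the dimension of a symbol and $\kappa$ the dimension of its algebraic common part with $x$. For $N>4ar$, the capacity is shown to converge to $(N-1)r/(Nr-\kappa)$ as the prime $p$ and $\mu$ grow. In this regime only the common part lowers the download, however large the remaining mutual information is.
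\end{abstract}

\section{Introduction}
The messages held by a server often derive from the same underlying data. Versions of one file, measurements of one scene, and the results of different searches over one dataset are all statistically dependent. A user who retrieves one such message privately may hope that the dependence makes privacy cheaper. Suppose that $\mu$ messages of equal entropy are stored at each of $N$ servers. A scheme that ignores the dependence obtains $1-1/N$ desired bits per downloaded bit. If the messages contain an identical component, then that component can be fetched openly and the rate improves. Messages can, however, share almost all of their entropy without containing any identical component. Our goal is to decide when dependence of this second kind helps, in the regime of many messages and large alphabets.

Private information retrieval (PIR) goes back to Chor et al.~\cite{Chor}, and Sun and Jafar found its capacity for independent messages \cite{SJ}. Chen, Wang and Jafar \cite{CWJ} formulated PIR with arbitrarily dependent messages (DPIR) in order to study private search. They proved that, for every ordering of the messages, the download obeys
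\begin{equation}\label{eq:chain}
D\ge \sum_{j=1}^{\mu}\frac{H(W_j\mid W_{[j-1]})}{N^{j-1}} .
\end{equation}
We call \eqref{eq:chain} the \emph{chain bound}. They deduced that the capacity tends to $1-1/N$ if the family contains arbitrarily long sequences of asymptotically independent messages, and they left general dependency structures open. The chain bound is attained for scalar linear dependencies and for two arbitrary messages \cite{SJPC}. The outer bounds for non-linear private computation in \cite{Obead,Yakimenka,Daehli} are of the same form. Demands made of overlapping sets of files are studied in \cite{Issa}. Messages that are noisy versions of a common state appear in \cite{Aliasgari}, where the user already holds that state. Here the user holds nothing.

We first prove a converse for DPIR that depends on maximal correlation (Theorem~\ref{th:converse}). It holds for all schemes, linear or not, and its error term is of lower order for large alphabets. From it we obtain a criterion for asymptotic capacity $1-1/N$ that involves only pairs of messages, with a sharp exponent (Theorem~\ref{th:pair}). We then find the asymptotic capacity, for every $N$, of messages that are random neighbors of a common vertex in an optimal spectral expander (Theorem~\ref{th:graph}). Two such messages can share all but a fraction $2/N$ of their entropy while the capacity still tends to $1-1/N$. Finally, we find the large-field asymptotic capacity for \emph{every} polynomial common source, once $N$ exceeds an explicit threshold that does not depend on the degree (Theorem~\ref{th:poly}). The answer is determined by an algebraic form of the common information of G\'acs and K\"orner \cite{GK}. These results give nothing new for binary messages. In particular, they do not settle the restricted search example of \cite{CWJ}.

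{\it Notation:} We write $[n]=\{1,\dots,n\}$, $X_S=(X_l)_{l\in S}$ and $t^+=\max\{t,0\}$. Logarithms are to base $2$. A lower case letter such as $w$ stands for one random symbol, and the capital $W$ for a sequence of $L$ symbols. Throughout, $N\ge2$.

\section{Problem Statement}
\subsection{Dependent Private Information Retrieval}
We use the model of \cite{CWJ}. A tuple $(w_1,\dots,w_\mu)$ of finite random variables is drawn $L$ times independently, and message $W_\theta$ lists the $L$ values of $w_\theta$. All problems in this paper are \emph{balanced}, meaning that $H(w_\theta)=H(w)$ for every $\theta$.

To retrieve $W_\theta$, the user draws queries $Q^{[\theta]}_{[N]}$ independently of the messages. Server $n$ replies with a self-delimiting string $A_n^{[\theta]}$, determined by $Q_n^{[\theta]}$ and $W_{[\mu]}$. The decoding error must vanish as $L\to\infty$, and so
\begin{equation}\label{eq:correct}
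\mbox{[Correctness]}\quad H\big(W_\theta\mid A^{[\theta]}_{[N]},Q^{[\theta]}_{[N]}\big)=o(L).
\end{equation}
For all $n,\theta,\theta'$ we require the equality in distribution
\begin{equation}\label{eq:private}
\mbox{[Privacy]}\quad (Q_n^{[\theta]},A_n^{[\theta]},W_{[\mu]})\sim(Q_n^{[\theta']},A_n^{[\theta']},W_{[\mu]}).
\end{equation}
The expected total length $D$ of the answers does not depend on $\theta$, and $D\ge\sum_nH(A_n^{[\theta]}\mid Q_n^{[\theta]})$. Let $D^*$ be the infimum of the achievable limits of $D/L$. The capacity is $C=H(w)/D^*$.

\subsection{Common Sources and Maximal Correlation}
The messages have a \emph{common source} $x$ if $x$ is a finite random variable and $w_1,\dots,w_\mu$ are i.i.d.\ given $x$. The servers store only the messages.

The maximal correlation $\rho(x;w)$ is the largest value of $\E[f(x)g(w)]$ over real functions with mean $0$ and variance $1$. It is taken to be $0$ if $x$ or $w$ is constant. It equals the second singular value of the operator $f\mapsto\E[f(x)\mid w]$, whose first singular value is $1$. We write $\rho(x;w\mid c)$ for the largest maximal correlation among the conditional laws of $(x,w)$ given the values of $c$.

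\section{Results}
This section states the results and discusses their consequences. The proofs are collected in Section~\ref{sec:proofs}.

\subsection{A Maximal Correlation Converse for DPIR}
\begin{theorem}\label{th:converse}
Consider balanced DPIR in which each $w_\theta$ takes at most $2^m$ values. Let $\Theta\subseteq[\mu]$ be nonempty, and let $x$ be a finite random variable jointly distributed with $w_{[\mu]}$. For $\theta\in\Theta$, let $c_\theta$ be a finite random variable jointly distributed with $(x,w_\theta)$. Suppose that $0\le\sigma\le m/N$ and $\rho(x;w_\theta\mid c_\theta)^2\le2^{-\sigma}$ for all $\theta\in\Theta$. Then
\begin{equation}\label{eq:converse}
D^*\ge H(w)+\frac{\bar H-(m-N\sigma)}{N-1}-4\epsilon m,
\end{equation}
where
\begin{align*}
\bar H&=\frac1{|\Theta|}\sum_{\theta\in\Theta}H(w_\theta\mid c_\theta),\qquad
\epsilon=\sqrt{\frac{9+2\delta}{m}+\frac2{|\Theta|}},\\
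\delta&=\frac1{|\Theta|}\Big(\sum_{\theta\in\Theta}H(w_\theta\mid x)-H(w_\Theta\mid x)\Big).
\end{align*}
\end{theorem}

For a common source we have $\delta=0$. With $\Theta=[\mu]$, the error term is then $o(m)$ as $m$ and $\mu$ grow, at any relative speed. The label $c_\theta$ serves to remove a common part, which would otherwise make the maximal correlation equal to $1$.

\subsection{An Achievable Download for a Common Source}
The matching scheme is elementary. It fetches a function of the source openly, and the remainder at rate $1-1/N$ as in \cite{SJPC}.
\begin{proposition}\label{prop:ach}
If $x$ is a common source and $c$ is a function of $x$, then for every $\mu$,
\begin{equation}\label{eq:ach}
D^*\le H(c)+\frac N{N-1}H(w\mid c).
\end{equation}
\end{proposition}

\subsection{A Sharp Pairwise Criterion for Rate $1-1/N$}
The next result assumes no common source and no symmetry.
\begin{theorem}\label{th:pair}
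Fix an integer $m\ge2$ and $0<\rho_0\le1$, and put
\[
D_0=m+\frac{\min\{m,\,N\log(1/\rho_0)\}}{N-1}.
\]
Consider any sequence of DPIR problems with $\mu\to\infty$ in which every $w_\theta$ is uniform on $2^m$ values and $\rho(w_\theta;w_{\theta'})\le\rho_0$ for all $\theta\ne\theta'$. Then
\begin{equation}\label{eq:pair}
\liminf_{\mu\to\infty}D^*\ge D_0-12\sqrt m .
\end{equation}
Moreover, some such sequence has $D^*\le D_0+6$ for all $\mu$.
\end{theorem}

Thus pairwise maximal correlation at most $2^{-m/N}$ forces the capacity to $1-1/N$ when first $\mu\to\infty$ and then $m\to\infty$. No exponent smaller than $1/N$ suffices. The order of the limits matters. The $p$ symbols $x_1+\theta x_2$, $\theta\in\F_p$, are pairwise independent, yet their capacity is $N/(N+1)$ \cite{SJPC}.

\subsection{Asymptotic Capacity for Expander Sources}
\begin{theorem}\label{th:graph}
Take a simple $2^s$-regular bipartite graph with $2^m$ vertices on each side, whose biadjacency matrix has second singular value at most $\Lambda2^{s/2}$. Here $m$ and $s$ need not be integers. Let $x$ be a uniform left vertex, and let $w_1,\dots,w_\mu$ be independent uniform neighbors of $x$. If $N$ and $\Lambda\ge1$ are fixed, $\mu,m\to\infty$ and $s/m\to\beta$, then
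\begin{equation}\label{eq:graph}
C\longrightarrow\frac{N-1}{N-1+\min\{1,N\beta\}}.
\end{equation}
\end{theorem}

For $\beta<1/N$ it is asymptotically optimal to download the whole source. For $\beta\ge1/N$ it is asymptotically optimal to ignore the dependence.

Any $j$ of these symbols have joint entropy at most $m+js$. For $1/N\le\beta<1$ the sufficient condition of \cite{CWJ} therefore fails, although the capacity tends to $1-1/N$. Also $H(w_2\mid w_1)\le2s$, so the chain bound gives at most $m+2s/(N-1)$ bits per symbol. For $0<\beta\le1/N$, the true excess of the download over $m$ is asymptotically at least $N/2$ times the excess given by the chain bound.

\subsection{Asymptotic Capacity for Polynomial Sources}
Let $\Phi$ be a tuple of polynomials with integer coefficients, not all constant, in $a\ge1$ variables $x$ and $b$ variables $z$. For a prime $p$, the \emph{polynomial source} defined by $\Phi$ has symbols
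\[
w_\theta=\Phi(x,z_\theta),\qquad\theta\in[\mu],
\]
where $x\in\F_p^a$ and $z_1,\dots,z_\mu\in\F_p^b$ are independent and uniform. Let $F_0$ be the field of all rational functions in $\Q(x)$ that are algebraic over $\Q(\Phi)$. Define the transcendence degrees
\[
r=\trdeg(\Q(\Phi)/\Q),\qquad\kappa=\trdeg(F_0/\Q).
\]
A symbol has entropy $r\log p+O(1)$. The field $F_0$ describes the functions of the source that a single symbol determines up to boundedly many choices.

\begin{theorem}\label{th:poly}
Fix $\Phi$ and $N>4ar$. As $p,\mu\to\infty$,
\begin{equation}\label{eq:polyD}
\frac{D^*}{\log p}=r+\frac{r-\kappa}{N-1}+O\Big(\frac1{\sqrt{\log p}}+\frac1{\sqrt\mu}\Big),
\end{equation}
and hence
\begin{equation}\label{eq:poly}
C\longrightarrow\frac{(N-1)\,r}{Nr-\kappa}.
\end{equation}
In particular, the limit is $1-1/N$ if and only if $\kappa=0$.
\end{theorem}

For instance, $\Phi=(x_1z,x_2z)$ has $r=2$ and $\kappa=1$, the common part being $x_1/x_2$. As a second example, take $a\ge3$ and
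\begin{equation}\label{eq:moment}
w_\theta=x+(z_\theta,z_\theta^2,\dots,z_\theta^a),\qquad z_\theta\in\F_p .
\end{equation}
The nontrivial singular values of the associated graph are absolute values of exponential sums of polynomials of degree at most $a$. For $p>a$ they are at most $(a-1)\sqrt p$ by Weil's bound \cite{Weil}. Theorem~\ref{th:graph} applies with $\beta=1/a$, and the capacity tends to $1-1/N$ exactly when $N\ge a$. Some lower bound on $N$ is therefore needed in Theorem~\ref{th:poly}.

Compare \eqref{eq:moment} with the linear symbols $(y,\,x_1+\theta x_2,\,z_\theta)$, where $y\in\F_p^{a-2}$ and $\mu\le p$. In units of $\log p$ and to leading order, both families have entropy $a$ for one symbol and $a+j$ for any $j\ge2$ symbols. By \cite{SJPC}, the linear family needs an excess download of at most $1/N+1/(N-1)$. For $N\ge a$, the family \eqref{eq:moment} needs $a/(N-1)$.

\section{Proofs}\label{sec:proofs}
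\subsection{Proof of Theorem \ref{th:converse}}
A scheme can exceed the rate $1-1/N$ only if single answers carry information about the desired message. By privacy, almost all of that information must come through $x$. We show that small maximal correlation then forces the answers to reveal about $\sigma$ unwanted bits at each position involved. This set of positions may depend on the data, so we work with information densities.

For finite random variables let $h(U|Y)=-\log P(U|Y)$ and $\imath(U;V|Y)=h(U|Y)-h(U|V,Y)$. These are random variables with means $H(U|Y)$ and $I(U;V|Y)$. They obey the chain rules pointwise, and $h\ge0$. A density indexed by a random set is computed for each fixed set first, and the random set is substituted afterwards. Summing over the support gives
\begin{equation}\label{eq:mgf}
\E\,2^{-\imath(U;V|Y)}\le1,\quad \E\,2^{h(U_{[N]}|Y)-\sum_nh(U_n|Y)}\le1.
\end{equation}
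By Jensen's inequality,
\begin{equation}\label{eq:max}
\E\,2^{Z_i}\le1\ \ \forall i\in[k]\quad\Longrightarrow\quad\E\max_{i}Z_i\le\log k.
\end{equation}

In the next two lemmas, $(X_l,W_l)$, $l\in[L]$, are independent pairs, not necessarily identically distributed, with $\rho(X_l;W_l)^2\le2^{-\sigma}$. We write $X=X_{[L]}$ and $W=W_{[L]}$. The first lemma compares $W$ with subsets of the coordinates of $X$, in the spirit of Samorodnitsky's comparison of noise with erasures \cite{Sam}. It uses the tensor structure of maximal correlation as in \cite{Wit}.

\begin{lemma}\label{lem:one}
Let $A$ be any finite random variable jointly distributed with $(X,W)$. For $S\subseteq[L]$ put
\begin{align*}
M_S&=\max_{T\subseteq[L]\setminus S}\big[\imath(A;X_T|X_S)-\sigma|T|\big],\\
Z_S&=\tfrac12\big[\imath(A;W|X_S)-M_S-L\big]-\imath(A;W|X).
\end{align*}
Then $\E\,2^{Z_S}\le1$.
\end{lemma}
\begin{IEEEproof}
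Condition throughout on a value of $X_S$. Fix a value $\alpha$ of $A$, and let $f(\xi)=P(\xi|\alpha)/P(\xi)$ and $g(\omega)=P(\omega|\alpha)/P(\omega)$, where $\xi$ and $\omega$ denote values of $X$ and $W$. Then $\E f(X)=\E g(W)=1$.

Let $K$ be the operator $\phi\mapsto\E[\phi(X)|W]$. It is the tensor product of its single-letter versions $K_l$, $l\notin S$. If $\Pi_l$ denotes averaging over $X_l$, then $0\preceq K_l^*K_l\preceq\Pi_l+2^{-\sigma}\mathrm{Id}$. Therefore $K^*K\preceq R$, where
\[
R=\bigotimes_{l\notin S}(\Pi_l+2^{-\sigma}\mathrm{Id})=\sum_{T\subseteq[L]\setminus S}2^{-\sigma|T|}\,\E[\,\cdot\,|X_T].
\]
Write $\langle\phi,R\psi\rangle=\sum_{\xi,\xi'}k(\xi,\xi')\phi(\xi)\psi(\xi')$. The kernel $k$ is symmetric and nonnegative, and $Rf\ge1$. Take $\phi=f/\sqrt{Rf}$. The inequality $1/\sqrt{uv}\le(1/u+1/v)/2$ and the symmetry of $k$ give
\[
\|K\phi\|^2\le\langle\phi,R\phi\rangle\le\sum_{\xi,\xi'}k(\xi,\xi')\frac{f(\xi)f(\xi')}{Rf(\xi)}=\E f(X)=1.
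\]
On the event $A=\alpha$ we have $\E[f(X)|X_T]=2^{\imath(A;X_T|X_S)}$, so $Rf(X)\le2^{L+M_S}$. Also $g(W)=2^{\imath(A;W|X_S)}$. Hence
\begin{align*}
\E[2^{Z_S}\mid A=\alpha]&\le\sum_{\xi,\omega}P(\xi|\alpha)P(\omega|\xi)\sqrt{\frac{g(\omega)}{Rf(\xi)}}\\
&=\langle\sqrt g,K\phi\rangle\le1
\end{align*}
by the Cauchy--Schwarz inequality.
\end{IEEEproof}

\begin{lemma}\label{lem:two}
Suppose also that each $W_l$ takes at most $2^m$ values and that $0\le\sigma\le m/N$. Let $J=(A_1,\dots,A_N)$ be any finite random variables jointly distributed with $(X,W)$. For $0<\tau\le m$,
\begin{align}
H(J)-NH(J|W)\le{}&L(m-N\sigma)+NL\tau\nonumber\\
&+\frac m\tau\Big(9NL+2\sum_nI(A_n;W|X)\Big).\label{eq:two}
\end{align}
\end{lemma}
\begin{IEEEproof}
There are $2^L$ sets $S$ and $3^L$ disjoint pairs $(S,T)$. By \eqref{eq:mgf} and \eqref{eq:max}, an information density has mean at least $-L$ at a random set, and at least $-2L$ at a random disjoint pair.

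The mean of $2^{\imath(X_l;W_l)}$ is the sum of the squared singular values of $K_l$, which is at most $1+2^{m-\sigma}\le2^{1+m-\sigma}$. Since $t^+\le\log(1+2^t)$, it follows that $\E(\imath(X_l;W_l)-m+\sigma)^+\le\log3$. By independence, $\imath(W;X_T|X_S)=\sum_{l\in T}\imath(X_l;W_l)$. So every random disjoint pair satisfies
\begin{equation}\label{eq:letter}
\E\,\imath(W;X_T|X_S)\le(m-\sigma)\E|T|+2L.
\end{equation}

Put $\gamma=\sigma-\tau$. Let $B$ be a random set that maximizes $\imath(J;X_S|W)-\gamma|S|$ over $S\subseteq[L]$. Comparing $B$ with $\emptyset$, and with $B\cup T$ for $T$ disjoint from $B$, we get
\begin{equation}\label{eq:B}
\imath(J;X_B|W)\ge\gamma|B|,\quad\imath(J;X_T|W,X_B)\le\gamma|T|.
\end{equation}

We first show that, given $X_B$, a single $A=A_n$ says little about $W$. Let $T$ attain the maximum in $M_B$, and set
\begin{align*}
g_n&=\E\,\imath(A;W|X_B),&u&=\E\,\imath(A;X_T|X_B),\\
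\delta_n&=I(A;W|X),&t&=\E|T|.
\end{align*}
Lemma~\ref{lem:one} and \eqref{eq:max} give $\E Z_B\le L$, that is,
\begin{equation}\label{eq:g}
g_n\le u-\sigma t+3L+2\delta_n.
\end{equation}
The chain rule expands $\imath(A;X_T|X_B)$ in two ways:
\begin{align*}
&\imath(A;W|X_B)+\imath(J;X_T|W,X_B)\\
&\qquad-\imath(A;W|X_B,X_T)-\imath(J;X_T|A,W,X_B),\\
&\imath(W;X_T|X_B)+\imath(J;X_T|W,X_B)-\imath(J,W;X_T|A,X_B).
\end{align*}
Taking means and using \eqref{eq:letter} and \eqref{eq:B}, we obtain respectively
\[
u\le g_n+\gamma t+4L,\qquad u\le(m-\sigma+\gamma)t+4L.
\]
With \eqref{eq:g}, the first of these gives $\tau t\le7L+2\delta_n$. The second then gives
\begin{equation}\label{eq:gn}
g_n\le(m-\tau)t+7L+2\delta_n\le\frac m\tau(7L+2\delta_n).
\end{equation}

We now bound the two terms of $h(J)=\imath(J;X_B)+h(J|X_B)$. Let $v=\E\,\imath(J;X_B|W)$, so that $v\ge\gamma\E|B|$. From $\imath(J;X_B)=\imath(W;X_B)+\imath(J;X_B|W)-\imath(W;X_B|J)$ we get
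\[
\E\,\imath(J;X_B)\le(m-\sigma)\E|B|+v+3L.
\]
Pointwise, $h(A_n|W,X_B)\le h(J|W,X_B)$, and the latter has mean $H(J|W)-v$. By \eqref{eq:mgf} and \eqref{eq:max},
\begin{align*}
\E\,h(J|X_B)&\le L+\sum_n\E\,h(A_n|X_B)\\
&\le L+\sum_ng_n+N\big(H(J|W)-v\big).
\end{align*}
Adding the two estimates,
\[
H(J)-NH(J|W)\le\big(m-\sigma-(N-1)\gamma\big)\E|B|+4L+\sum_ng_n.
\]
The coefficient of $\E|B|$ equals $m-N\sigma+(N-1)\tau\ge0$. Now \eqref{eq:two} follows from $|B|\le L$, \eqref{eq:gn} and $4L\le2NLm/\tau$.
\end{IEEEproof}

We turn to the theorem. We may assume $\epsilon\le1$ and $D\le2mL$, since otherwise there is nothing to prove. Generate $X$ from $W_{[\mu]}$ symbol by symbol. For a fixed $\theta\in\Theta$, generate the sequence $C_\theta$ from $(X,W_\theta)$ in the same way. Both steps use fresh randomness, independent of the queries. Write $Q=Q^{[\theta]}_{[N]}$ and $J=A^{[\theta]}_{[N]}$.

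Given $(Q,C_\theta)$, the $L$ symbol pairs of $(X,W_\theta)$ are independent and satisfy the assumptions of Lemma~\ref{lem:two}. Apply the lemma with $\tau=\epsilon m$ and average over $(Q,C_\theta)$. Call the averaged right side of \eqref{eq:two} $\Delta_\theta$. By \eqref{eq:correct},
\begin{align*}
H(J|W_\theta,C_\theta,Q)&\le H(J|C_\theta,Q)-LH(w_\theta|c_\theta)+o(L),\\
I(J;C_\theta|Q)&\ge LI(w_\theta;c_\theta)-o(L).
\end{align*}
The first line and the lemma give $(N-1)H(J|C_\theta,Q)\ge NLH(w_\theta|c_\theta)-\Delta_\theta-o(L)$. Together with the second line,
\begin{equation}\label{eq:Dtheta}
D\ge H(J|Q)\ge LH(w)+\frac{LH(w_\theta|c_\theta)-\Delta_\theta}{N-1}-o(L).
\end{equation}

It remains to bound the mutual informations in $\Delta_\theta$. By \eqref{eq:private}, the law of $(Q_n^{[\theta]},A_n^{[\theta]},W_{[\mu]},X)$ does not depend on $\theta$, so we may drop the superscript from $(Q_n,A_n)$. The way $C_\theta$ was generated, and the independence of queries and data, give
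\[
I(A_n^{[\theta]};W_\theta|X,C_\theta,Q)\le I(A_n;W_\theta|X,Q_n).
\]
By subadditivity of conditional entropy,
\begin{align*}
\sum_{\theta\in\Theta}I(A_n;W_\theta|X,Q_n)&\le I(A_n;W_\Theta|X,Q_n)+L|\Theta|\delta\\
&\le H(A_n|Q_n)+L|\Theta|\delta.
\end{align*}
Sum over $n$ and use $D\le NmL$. The average of $\Delta_\theta/L$ over $\Theta$ is then at most
\[
m-N\sigma+N\epsilon m+\frac N\epsilon\Big(9+2\delta+\frac{2m}{|\Theta|}\Big),
\]
which equals $m-N\sigma+2N\epsilon m$. Averaging \eqref{eq:Dtheta} over $\Theta$ and using $2N/(N-1)\le4$ proves \eqref{eq:converse}.

\subsection{Proof of Proposition \ref{prop:ach}}
For each position and each possible value of $w_{[\mu]}$, the user draws a sample of $x$ from its conditional law. This table is independent of $\theta$ and is sent to all servers. They read from it the same sequence $X$, which has the correct joint law with the messages. Server $1$ describes the sequence of values of $c$ in $LH(c)+o(L)$ bits. Given that sequence, each server encodes every message into $LH(w|c)+o(L)$ bits. Both codes have vanishing error probability.

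The desired codeword is retrieved as in \cite{TSC}. Split each codeword into blocks $1,\dots,N-1$ and add an all-zero block $0$. The user draws $v$ uniformly from $\mathbb Z_N^\mu$ and sends $v+ne_\theta$ to server $n$, where $e_\theta$ is the unit vector. The server returns the XOR of the $\mu$ selected blocks. Each query is uniform. The answers differ only in the block of codeword $\theta$, which runs through all $N$ blocks, so the user can decode. The cost is \eqref{eq:ach}.

\subsection{Proof of Theorem \ref{th:pair}}
We construct an approximate common source by conditioning on a few random messages, a device used in \cite{RT}. Fix an integer $n$ and $\eta>0$, and let $\mu>n^2$. Put the messages in a uniformly random order $\theta_1,\theta_2,\dots$. Let $h_k$ be the average over orders of $H(w_{\theta_{k+1}}|w_{\theta_1},\dots,w_{\theta_k})$. This sequence is non-increasing and lies in $[0,m]$. Hence $h_k-h_{k+n}\le m/n$ for some $k\in\{0,n,\dots,n^2-n\}$. Set
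\[
x=(w_{\theta_1},\dots,w_{\theta_k}),\qquad\Theta=\{\theta_{k+1},\dots,\theta_{k+n}\}.
\]
The quantity $\delta\ge0$ of Theorem~\ref{th:converse} has mean $h_k-\frac1n\sum_{j=0}^{n-1}h_{k+j}\le m/n$. So $\delta\le2m/n$ with probability at least $1/2$.

Given $\theta_1,\dots,\theta_k$, call $\theta$ \emph{bad} if $\rho(x;w_\theta)>\sqrt{\rho_0}+2\eta$. For bad $\theta$, choose functions $f_\theta(x)$ and $g_\theta(w_\theta)$ that attain the maximal correlation. The space $L^2(x)$ has dimension at most $2^{mn^2}$. Its unit sphere therefore has an $\eta$-net whose size is bounded in terms of $m,n,\eta$. If $j\ge1$ of the $f_\theta$ lie within $\eta$ of one net point $f$, then summing over those $\theta$,
\[
\sqrt{\rho_0}+\eta\le\Big\langle f,\frac1j\sum g_\theta\Big\rangle\le\Big\|\frac1j\sum g_\theta\Big\|\le\sqrt{\rho_0+\frac1j}.
\]
Thus $j\le\eta^{-2}$, and the number of bad indices is bounded independently of $\mu$.

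For large $\mu$, some order therefore has $\delta\le2m/n$ and no bad index in $\Theta$. Apply Theorem~\ref{th:converse} with constant $c_\theta$ and
\[
\sigma=\min\big\{m/N,\ (-2\log(\sqrt{\rho_0}+2\eta))^+\big\}.
\]
It gives $D^*\ge m+N\sigma/(N-1)-4\epsilon m$ with $\epsilon^2\le9/m+6/n$. Letting $n\to\infty$ and $\eta\to0$ proves \eqref{eq:pair}.

For the last claim let $s=\min\{m,\lceil\log(4/\rho_0)\rceil\}$. A $d$-regular bipartite graph is Ramanujan if its second singular value is at most $2\sqrt{d-1}$. Marcus, Spielman and Srivastava \cite{MSS} proved that, for $d\ge3$, every such graph has a Ramanujan $2$-lift. Starting from the complete bipartite graph, we obtain a $2^s$-regular one with $2^m$ vertices on each side. Define the symbols as in Theorem~\ref{th:graph}. If $s=m$, they are independent. Otherwise, by conditional independence,
\[
\rho(w_\theta;w_{\theta'})\le\rho(x;w_\theta)^2\le4\cdot2^{-s}\le\rho_0.
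\]
Proposition~\ref{prop:ach}, with $c$ constant and with $c=x$, gives
\begin{equation}\label{eq:graphach}
D^*\le m+\frac{\min\{m,Ns\}}{N-1}.
\end{equation}
This is at most $D_0+6$, because $s\le\log(1/\rho_0)+3$.

\subsection{Proof of Theorem \ref{th:graph}}
Here $H(x)=H(w)=m$ and $H(w|x)=s$, so \eqref{eq:graphach} holds again. The assumption on the graph says that $\rho(x;w)^2\le\Lambda^22^{-s}$. Apply Theorem~\ref{th:converse} with $\Theta=[\mu]$, constant $c_\theta$, and $\sigma=\min\{m/N,(s-2\log\Lambda)^+\}$. Since $\delta=0$, we get $D^*\ge m+N\sigma/(N-1)-o(m)$. Dividing both bounds by $m$ proves \eqref{eq:graph}.

\subsection{Proof of Theorem \ref{th:poly}}
We will find a label of about $\kappa\log p$ bits, given which the maximal correlation is at most a negative power of $p$. The following lemma reduces this to an estimate for bounded functions. Grothendieck's inequality is used for a similar purpose in \cite{Alon}.

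\begin{lemma}\label{lem:trim}
Let $x,w$ be finite random variables with $|\Cov(f(x),g(w))|\le\alpha$ whenever $|f|,|g|\le1$. For $0<\eta\le1/8$, there is an event $\mathcal E=\{x\in\mathcal A,\,w\in\mathcal B\}$ of probability at least $1-4\eta$, given which the maximal correlation is at most $48\alpha/\eta$.
\end{lemma}
\begin{IEEEproof}
Grothendieck's factorization theorem \cite{Pisier} provides probability distributions $\nu_1,\nu_2$ such that, for all $f$ and $g$,
\[
|\Cov(f,g)|\le2\alpha\|f\|_{L^2(\nu_1)}\|g\|_{L^2(\nu_2)}.
\]
Start with $\mathcal A=\{\xi:\eta\nu_1(\xi)\le P(x=\xi)\}$, and define $\mathcal B$ likewise. Each has probability at least $1-\eta$. Functions supported on these sets satisfy $|\Cov(f,g)|\le\zeta\|f\|\|g\|$ with $\zeta=2\alpha/\eta$, the norms now being taken under the laws of $x$ and $w$.

Next, as long as possible, delete one $\xi\in\mathcal A$ with $P(w\in\mathcal B|x=\xi)<1/4$, or one $\omega\in\mathcal B$ with $P(x\in\mathcal A|w=\omega)<1/4$. Let $\ell=1-P(\mathcal E)$ at the end. The marginal probabilities of the deleted points add up to at most $2\ell$. Hence $\ell\le2\eta+2\ell/4$, and so $\ell\le4\eta\le1/2$.

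Let $f,g$ have mean $0$ and variance $1$ given $\mathcal E$, and let them vanish outside $\mathcal A,\mathcal B$. The stopping rule gives $\|f\|,\|g\|\le2$. Since $\E[f\,1_{\mathcal B}]=0$, we have $|\E f|\,P(\mathcal B)\le2\zeta$, so $|\E f|\le4\zeta$. Thus $|\E[fg]|\le|\E f|\,|\E g|+4\zeta\le12\zeta$. Dividing by $P(\mathcal E)\ge1/2$ completes the proof.
\end{IEEEproof}

We use three counting results. A set is \emph{definable with bounded complexity} if it is given by a first-order formula of bounded length in the language of rings, with parameters from $\F_p$. Below, $p$ is large and implied constants depend only on $\Phi$.

\emph{(LW)} \cite{LW} A variety over $\F_p$ of dimension $e$ and bounded complexity has $O(p^e)$ rational points. If it is geometrically irreducible, it has $(1+O(p^{-1/2}))p^e$.

\emph{(CDM)} \cite{CDM} For a fixed formula with parameters, the number of solutions in $\F_p$ is either $0$ or $\nu p^e+O(p^{e-1/2})$, where $(e,\nu)$ belongs to a fixed finite set, $e$ is an integer and $\nu>0$. The parameters that give each pair $(e,\nu)$ are described by a fixed formula.

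\emph{(T)} \cite[Lemma 5]{Tao} Let $\mathcal X$ and $E\subseteq\mathcal X\times\mathcal X$ be definable with bounded complexity. Then there are two partitions of $\mathcal X$ into $O(1)$ parts with the following property. If $\mathcal X'$ is a part of the first, $\mathcal X''$ is a part of the second, and $d$ is the density of $E$ in $\mathcal X'\times\mathcal X''$, then for all $\mathcal A\subseteq\mathcal X'$ and $\mathcal B\subseteq\mathcal X''$,
\[
|E\cap(\mathcal A\times\mathcal B)|=d|\mathcal A||\mathcal B|+O(p^{-1/4}|\mathcal X'||\mathcal X''|).
\]

\subsubsection{Geometric model}
Let $F=\Q(x,z)$ and $F_1=\Q(x)$, and let $F_2$ be the algebraic closure of $\Q(\Phi)$ in $F$. Then $F_0=F_1\cap F_2$, and all three subfields are algebraically closed in $F$. Their algebraic closures satisfy
\begin{equation}\label{eq:closure}
\overline{F_1}\cap\overline{F_2}=\overline{F_0}.
\end{equation}
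Indeed, take an element of the left side. The coefficients of its minimal polynomial over $F$ are algebraic over both $F_1$ and $F_2$, so they lie in $F_0$.

Choose varieties $V_0,V_1,V_2$ over $\Q$ with function fields $F_0,F_1,F_2$. Their dimensions are $\kappa,a,r$. Choose a dense open set $\Omega\subseteq\mathbb A^{a+b}$ on which the corresponding maps $\pi_i:\Omega\to V_i$ are defined. In characteristic zero, relative algebraic closedness means that the generic fibers of the $\pi_i$ are geometrically irreducible. After shrinking, we may therefore assume the following.
\begin{itemize}
\item $V_1$ is open in $\mathbb A^a$, and $\pi_1(x,z)=x$.
\item $\pi_0$ factors through $\pi_1$ and through $\pi_2$.
\item $\Phi$ is $\pi_2$ followed by a map with finite fibers.
\item Each $\pi_i$ is smooth and onto, with geometrically irreducible fibers.
\end{itemize}
The last item is arranged by shrinking $\Omega$ and then replacing each $V_i$ by the open image of $\pi_i$. All of these properties persist modulo every large prime. By (LW), $(x,z)$ lies in $\Omega(\F_p)$ with probability $1-O(1/p)$. Given this event, each point of $V_i(\F_p)$ is the value of $\pi_i$ with probability $(1+O(p^{-1/2}))p^{-\dim V_i}$.

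\subsubsection{Achievability}
The symbol $w$ takes $O(p^r)$ values, and on $\Omega$ it determines $\pi_2$ up to $O(1)$ choices. Hence $H(w)=r\log p+O(1)$. Let $c_0$ be the image of $x$ in $V_0$, or a dummy symbol if $x\notin V_1$. Then $H(c_0)=\kappa\log p+O(1)$ and $H(c_0|w)=O(1)$, so $H(w|c_0)=(r-\kappa)\log p+O(1)$. Proposition~\ref{prop:ach} gives the upper bound in \eqref{eq:polyD}.

\subsubsection{Alternating walks}
Let $\mathcal V$ be the variety of sequences $(\omega_1,\dots,\omega_{2a})$ in $\Omega$ such that $\omega_j$ and $\omega_{j+1}$ have the same image under $\pi_2$ for odd $j$, and under $\pi_1$ for even $j$. It is a tower of smooth surjections with geometrically irreducible fibers, so it is geometrically irreducible. The \emph{ends} of a walk are $\pi_1(\omega_1)$ and $\pi_1(\omega_{2a})$. We claim that the pairs of ends form a set of dimension $2a-\kappa$. The proof is a stabilization argument of the kind used to form quotients by chains of subvarieties \cite[Sec.~IV.4]{Kollar}.

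Take a generic walk. Let $E_0=\Q(\pi_1(\omega_1))$, and for $j\ge1$ let $E_j$ be generated by $\pi_2(\omega_j)$ for odd $j$ and by $\pi_1(\omega_j)$ for even $j$. Each pair $E_j,E_{j+1}$ is a copy of $F_1,F_2$ in some order. All $E_j$ contain the same copy of $F_0$. The point $\omega_{j+1}$ is algebraically independent of the earlier points over $E_j$. Hence $d_j=\trdeg(E_0E_j/E_j)$ satisfies
\[
d_j=\trdeg(E_0E_jE_{j+1}/E_jE_{j+1})\le d_{j+1}\le a-\kappa.
\]
So $d_j=d_{j+1}$ for some $j\le a$. For this $j$, consider the loci of $\pi_1(\omega_1)$ over $\overline{E_j}$, over $\overline{E_{j+1}}$ and over $\overline{E_jE_{j+1}}$. They are geometrically irreducible of dimension $d_j$, and the third lies in the other two. They therefore coincide. The smallest field of definition of this locus lies in $\overline{E_j}\cap\overline{E_{j+1}}$, which is $\overline{F_0}$ by \eqref{eq:closure}. It follows that $d_j\ge\trdeg(E_0/F_0)=a-\kappa$. Thus $d_{2a}=a-\kappa$, which proves the claim.

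By the theorem on fiber dimension, there is a proper closed subset $\mathcal V'\subset\mathcal V$ outside which the walks with given ends form a set of dimension at most $e=\dim\mathcal V-2a+\kappa$. This also persists modulo large primes.

\subsubsection{Decay of correlation}
In this step we condition on $(x,z)\in\Omega(\F_p)$. Choose $\omega_1$ uniformly, and choose each next point uniformly in the appropriate fiber. By (LW), every walk in $\mathcal V(\F_p)$ has probability $(1+O(p^{-1/2}))p^{-\dim\mathcal V}$. So $\mathcal V'$ has probability $O(1/p)$. Call $u\in V_0(\F_p)$ \emph{good} if $\mathcal V'$ has probability at most $p^{-1/2}$ given $\pi_0=u$. The other values of $u$ have total probability $O(p^{-1/2})$.

By (LW) and (CDM), the number of walks outside $\mathcal V'$ with ends $\xi,\xi'$ is $(\nu(\xi,\xi')+O(p^{-1/2}))p^e$. Here $\nu\ge0$ takes values in a fixed finite set, and its level sets are definable with bounded complexity. Fix a good $u$, and let $\mathcal X_u\subseteq V_1(\F_p)$ be the fiber over $u$. It has $O(p^{a-\kappa})$ points. Given $\pi_0=u$, let $Kf=\E[f(x)|\pi_2]$ and $G=K^*K$. Then $\langle f,G^af\rangle$ is the mean product of the values of $f$ at the two ends. For $|f|\le1$ this gives
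\[
\langle f,G^af\rangle=\sum_{\xi,\xi'\in\mathcal X_u}\frac{\nu(\xi,\xi')f(\xi)f(\xi')}{p^{2(a-\kappa)}}+O(p^{-1/2}).
\]

Apply (T) to each level set of $\nu$ in $\mathcal X_u\times\mathcal X_u$. The common refinement of all the resulting partitions has $O(1)$ parts, which we call \emph{cells}. Suppose that $f$ has conditional mean zero on every cell. The law of $x$ on $\mathcal X_u$ is uniform up to a factor $1+O(p^{-1/2})$, so the sum of $f$ over any union of cells is $O(p^{a-\kappa-1/2})$. The estimate in (T) extends from indicators to functions bounded by $1$, at the cost of a factor $4$. Hence $\langle f,G^af\rangle=O(p^{-1/4})$. Since $G\succeq0$ and $\|f\|\le1$, H\"older's inequality in an eigenbasis of $G$ gives
\begin{equation}\label{eq:decay}
\|Kf\|^2=\langle f,Gf\rangle\le\langle f,G^af\rangle^{1/a}=O(p^{-1/(4a)}).
\end{equation}

\subsubsection{The converse}
Call a cell \emph{large} if its probability given $u$ is at least $1/\log p$. Fix a good $u$, a large cell, and functions $f(x),g(w)$ bounded by $1$. Subtract from $f$ its mean on the cell, halve the result, set it to zero off the cell, and apply \eqref{eq:decay}. Since $w$ is a function of $\pi_2$, the covariance of $f$ and $g$ given the cell is $O(p^{-1/(8a)}\log p)$. Lemma~\ref{lem:trim}, with $\eta=1/\log p$, now supplies an event $\mathcal E$ for this cell.

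Define a label $c$ as a function of $(x,z)$. Let $c$ be the pair consisting of $u=\pi_0(x,z)$ and the index of the cell of $x$, provided that $(x,z)\in\Omega(\F_p)$, $u$ is good, the cell is large and $\mathcal E$ occurs. In all other cases let $c=(\bot,x)$. Those cases have total probability $O(1/\log p)$, and in them $c$ determines $x$. Therefore
\begin{align*}
H(c)&\le\kappa\log p+O(1),\\
\rho(x;w\mid c)^2&=O(p^{-1/(4a)}\log^4p).
\end{align*}
In particular, $H(w|c)\ge(r-\kappa)\log p-O(1)$.

We may take $m=r\log p+O(1)$. Since $r/N<1/(4a)$, we have $\rho(x;w|c)^2\le2^{-m/N}$ for large $p$. Theorem~\ref{th:converse}, with $\Theta=[\mu]$, $\delta=0$ and $\sigma=m/N$, gives
\[
D^*\ge H(w)+\frac{H(w|c)}{N-1}-4m\sqrt{\frac9m+\frac2\mu}.
\]
This is the lower bound in \eqref{eq:polyD}. The limit \eqref{eq:poly} follows from $C=H(w)/D^*$.

\section{Conclusion}
Over large alphabets, small maximal correlation prevents a PIR scheme from exploiting dependence, even when the messages share most of their entropy. This principle gave a sharp pairwise criterion for asymptotic capacity $1-1/N$, the asymptotic capacity of optimal expander sources for every $N$, and that of all polynomial common sources for $N>4ar$. The capacity of a general polynomial source with few servers is not determined here. Neither is the case of small alphabets, such as the binary messages of private search, where the $O(\sqrt m)$ error term of our converse is too large.

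\begin{thebibliography}{99}
\bibitem{Chor} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, pp.~965--981, 1998.
\bibitem{SJ} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.
\bibitem{CWJ} Z.~Chen, Z.~Wang, and S.~A. Jafar, ``The asymptotic capacity of private search,'' arXiv:1801.05768, 2018.
\bibitem{SJPC} H.~Sun and S.~A. Jafar, ``The capacity of private computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, pp.~3880--3897, 2019.
\bibitem{Obead} S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``On the capacity of private nonlinear computation for replicated databases,'' arXiv:2307.01772.
\bibitem{Yakimenka} Y.~Yakimenka, H.-Y. Lin, and E.~Rosnes, ``On the capacity of private monomial computation,'' arXiv:2001.06320, 2020.
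\bibitem{Daehli} K.~M. D{\ae}hli, S.~A. Obead, H.-Y. Lin, and E.~Rosnes, ``Improved capacity outer bound for private quadratic monomial computation,'' arXiv:2401.06125, 2024.
\bibitem{Issa} M.~Issa and A.~Heidarzadeh, ``Private structured-subset retrieval,'' arXiv:2605.05160, 2026.
\bibitem{Aliasgari} M.~Aliasgari and Y.~Nejatbakhsh, ``Functional converses for private matrix-product retrieval under library-wide decoder-side correlation,'' arXiv:2611.07325, 2026.
\bibitem{GK} P.~G\'acs and J.~K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol.~2, no.~2, pp.~149--162, 1973.
\bibitem{Weil} A.~Weil, ``On some exponential sums,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~34, no.~5, pp.~204--207, 1948.
\bibitem{Sam} A.~Samorodnitsky, ``On the entropy of a noisy function,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, pp.~5446--5464, 2016.
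\bibitem{Wit} H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, no.~1, pp.~100--113, 1975.
\bibitem{TSC} C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, pp.~7613--7627, 2019.
\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. ACM-SIAM SODA}, 2012, pp.~373--387.
\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, ``Interlacing families I: Bipartite Ramanujan graphs of all degrees,'' \emph{Ann. of Math.}, vol.~182, no.~1, pp.~307--325, 2015.
\bibitem{Alon} N.~Alon, A.~Coja-Oghlan, H.~H\`an, M.~Kang, V.~R\"odl, and M.~Schacht, ``Quasi-randomness and algorithmic regularity for graphs with general degree distributions,'' \emph{SIAM J. Comput.}, vol.~39, no.~6, pp.~2336--2362, 2010.
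\bibitem{Pisier} G.~Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bull. Amer. Math. Soc.}, vol.~49, no.~2, pp.~237--323, 2012.
\bibitem{LW} S.~Lang and A.~Weil, ``Number of points of varieties in finite fields,'' \emph{Amer. J. Math.}, vol.~76, no.~4, pp.~819--827, 1954.
\bibitem{CDM} Z.~Chatzidakis, L.~van~den Dries, and A.~Macintyre, ``Definable sets over finite fields,'' \emph{J. Reine Angew. Math.}, vol.~427, pp.~107--135, 1992.
\bibitem{Tao} T.~Tao, ``Expanding polynomials over finite fields of large characteristic, and a regularity lemma for definable sets,'' \emph{Contrib. Discrete Math.}, vol.~10, no.~1, pp.~22--98, 2015. Numbering follows arXiv:1211.2894.
\bibitem{Kollar} J.~Koll\'ar, \emph{Rational Curves on Algebraic Varieties}. Berlin: Springer, 1996.
\end{thebibliography}

\end{document}
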